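# A sharp uncertainty principle for duality in convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality attaches a weight vector $\beta$ to a properly efficient value $z$ of a convex multiobjective problem. We determine how stably the two can be chosen together, as functions of the problem. We work with uniformly bounded problems, $k\ge2$ objectives and a closed pointed ordering cone with non-empty interior. After a normalization, the moduli of continuity of every continuous choice satisfy $\omega_z(\eta)\,\omega_\beta(\eta)\ge2\eta$ whenever $\omega_z(\eta)<1$. Among the continuous choices that commute with translations along the normalizing direction, equality along a sequence $\eta\to0$ characterizes a family of quadratic scalarizations. Up to constant factors there is no other restriction: any two concave moduli whose product is at least of order $\eta$ are achieved by a choice passing through any prescribed optimal pair. If a continuous choice comes from one fixed convex scalarization function, both moduli are at least of order $\sqrt\eta$. For Hölder exponents $(a,1-a)$ with $0<a<1$ and $a\ne1/2$, the best product of the constants lies between two positive powers of $k$, up to factors depending on $a$.

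**Keywords.** Multiobjective duality; properly efficient solutions; scalarization; stability; continuous selections

**AMS subject classification (2020).** 49N15, 54C65, 90C25, 90C29, 90C31

## 1 Introduction

Dual problems in multiobjective optimization are usually obtained by scalarization. Boţ, Grad and Wanka [4] (see also [3]) constructed a dual in which the scalarization function $s$, convex and strongly increasing, is one of the variables. Their framework contains the linear, maximum-linear, set, norm and quadratic scalarizations. Its optimality conditions couple a properly efficient value $z$ with a dual vector $\beta$, which gives the rates of exchange between the objectives at $z$.

This raises the question of what is gained by preferring one scalarization to another. When $s$ has an open domain, every pair $(z,\beta)$ that it produces also comes from a linear scalarization. The scalarizations differ, however, in how the pair reacts when the problem changes. A linear one keeps $\beta$ fixed and lets $z$ jump, while a quadratic one moves both continuously. We determine which divisions of this sensitivity are possible, for arbitrary ways of choosing the pair.

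Stability entered conjugate vector duality with Tanino and Sawaragi [14]. The convergence of efficient sets of convex problems was studied by Lucchetti and Miglierina [10], and their Hölder continuity under additional growth conditions by Bednarczuk [2]. Square root estimates for strongly convex minimization are classical (cf. Attouch and Wets [1]). Selection theory for convex-valued maps (cf. [8, 12]) does not apply directly, because the optimal pairs do not form a convex set.

The result closest to ours is the theorem of Brøndsted and Rockafellar [5]. For two convex functions at uniform distance $\eta$, it allows one to pass from a point and a subgradient of the first to a point and a subgradient of the second. The two displacements can be bounded by any positive numbers with product $2\eta$. This concerns two functions and one scale. It does not provide a single choice that works for all problems and all scales.

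We consider problems with $k\ge2$ objectives, a closed pointed ordering cone with non-empty interior, and uniformly bounded efficient values (Section 3 gives the exact class and the normalization). A *rule* assigns an optimal pair to each such problem. Its two components have moduli of continuity $\omega_z$ and $\omega_\beta$. We prove the following.

- Every continuous rule satisfies $\omega_z(\eta)\omega_\beta(\eta)\ge2\eta$ whenever $\omega_z(\eta)<1$ (Theorem 2).
- Among continuous rules commuting with translations along the normalizing direction, equality along a null sequence holds exactly for a family of quadratic scalarizations (Theorem 3). The rule is not assumed in advance to minimize a fixed function.
- Two concave moduli are achievable up to constant factors if and only if their product is at least of order $\eta$. The rule can then be made to pass through any given optimal pair (Theorem 4).

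These statements concern $z$ and $\beta$. We make no claim about the stability of the decision variable or of the multipliers of the constraints.

Section 2 gives the notation and a selection theorem for scalar convex functions. Section 3 proves the three results above. Section 4 treats rules generated by a fixed scalarization function and the dependence of Hölder rules on the number of objectives. Some conclusions follow.

## 2 Preliminaries and a selection theorem for scalar convex functions

### 2.1 Preliminaries

We use standard convex analysis as in [13]. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^d$ is $B$, and $t_+=\max\{t,0\}$. The *oscillation* of a function is its supremum minus its infimum. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

Let $\Gamma$ be the set of proper lower semicontinuous convex functions on $\mathbb R^d$. For $f,\tilde f\in\Gamma$ put
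$$G(f)=\{(\lambda,v):v\in\partial f(\lambda)\},\qquad \|f-\tilde f\|=\inf\{\eta\ge0:f-\eta\le\tilde f\le f+\eta\}.$$
Conjugation preserves this distance and exchanges the components of $G(f)$. Adding two subgradient inequalities gives
$$(\lambda-\tilde\lambda)^T(v-\tilde v)\ge-2\|f-\tilde f\|\qquad\text{for }(\lambda,v)\in G(f),\ (\tilde\lambda,\tilde v)\in G(\tilde f).\tag{1}$$

For $\tau>0$ and $w\in\mathbb R^d$ there is exactly one $(\lambda,v)\in G(f)$ with $\lambda+\tau v=w$ (cf. [11]). We denote it by $J_{f,\tau}(w)$. Both $\lambda$ and $\tau v$ are nonexpansive functions of $w$. Moreover, $v=\nabla f_\tau(w)$, where
$$f_\tau(w)=\min_\mu\Big\{f(\mu)+\frac{|w-\mu|^2}{2\tau}\Big\},$$
and $\|f_\tau-\tilde f_\tau\|\le\|f-\tilde f\|$.

Throughout, $\xi$ is uniformly distributed in $B$. If $\zeta$ is uniform on the unit sphere and $\phi$ is locally Lipschitz, the divergence theorem gives $\mathbb E\nabla\phi(\xi)=d\,\mathbb E[\phi(\zeta)\zeta]$. This is the formula behind the Steiner point (cf. [12]). Since $\mathbb E|\nu^T\zeta|\le d^{-1/2}$ for unit vectors $\nu$, it follows that
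$$|\mathbb E\nabla\phi(w+r\xi)|\le\frac{\sqrt d}{r}\sup|\phi|.\tag{2}$$

**Definition 1.** For $\sigma,r>0$ let $N_{\sigma,r}(\lambda,v)=\max\{r|\lambda|,\sigma|v|\}$. A pair $(f,p)$, where $f\in\Gamma$ and $p=(\lambda,v)$, is *$(\sigma,r)$-admissible* if some $(\lambda_*,v_*)\in G(f)$ satisfies $|\lambda_*-\lambda|\le\sigma$ and $|v_*-v|\le r$.

Replacing $f$ by $f(\sigma\,\cdot)/(\sigma r)$ and $(\lambda,v)$ by $(\lambda/\sigma,v/r)$ reduces matters to $\sigma=r=1$. This *rescaling* divides both $\|f-\tilde f\|$ and $N_{\sigma,r}$ by $\sigma r$.

### 2.2 Choosing a point together with a subgradient

We shall approach $G(f)$ through shrinking boxes whose side ratios are prescribed by a modulus. The first two lemmas allow us to change this ratio by an arbitrary factor at bounded cost.

**Lemma 1.** *To every bounded convex function $\phi$ on $\operatorname{int}(B)$ one can assign a vector $\Sigma(\phi)$, which is a subgradient of $\phi$ at some point of $\operatorname{int}(B)$, so that*
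$$|\Sigma(\phi)-\Sigma(\tilde\phi)|\le L_0\operatorname{osc}(\phi-\tilde\phi).$$
*The constant $L_0$ depends only on $d$.*

**Proof.** We may normalize $\phi(0)=0$, so a Lipschitz estimate in the supremum norm suffices. After a dilation, let $\phi$ be defined on the open ball $\Omega$ of radius $2d+3$. Put
$$v_0=\mathbb E\nabla\phi(\xi),\qquad H=\mathbb E[\nabla\phi(\xi)\xi^T].$$
By the divergence theorem both are bounded linear functions of $\phi$ in the supremum norm. For smooth $\phi$ one has $H=\frac12\mathbb E[(1-|\xi|^2)\nabla^2\phi(\xi)]$. By approximation, $H$ is always symmetric and positive semidefinite. Let $\kappa$ be its largest eigenvalue.

The quantity $\Delta=\phi(0)-\phi(\xi)+\nabla\phi(\xi)^T\xi$ is non-negative, and Jensen's inequality gives $\mathbb E\Delta\le\operatorname{tr}H\le d\kappa$. Multiply the subgradient inequality
$$\phi(\lambda)\ge\phi(0)-\Delta+\nabla\phi(\xi)^T\lambda$$
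by $1+\nu^T\xi\in[0,2]$, take expectations and maximize over $|\nu|\le1$. The result is
$$\phi(\lambda)\ge\phi(0)+v_0^T\lambda+|H\lambda|-2d\kappa\qquad\forall\lambda\in\Omega.\tag{3}$$
For $|c|<1$ define the bounded convex function
$$\phi^\sharp(c)=\inf_{\lambda\in\Omega}\big\{\phi(\lambda)+v_0^T(c-\lambda)+|(\kappa I-H)(c-\lambda)|\big\}.$$
The map $\phi\mapsto\phi^\sharp$ is Lipschitz, with a constant depending only on $d$.

If $\kappa=0$, then (3) shows that $v_0\in\partial\phi(0)$ and that $\phi^\sharp$ is affine with slope $v_0$.

Let $\kappa>0$, and let $\nu$ be a unit eigenvector for $\kappa$. By (3) and $|H\lambda|+|(\kappa I-H)\lambda|\ge\kappa|\lambda|$, the expression in braces is at least
$$\phi(0)+v_0^Tc+\kappa(|\lambda|-1-2d).$$
At $\lambda=0$ it is at most $\phi(0)+v_0^Tc+\kappa$. The infimum is therefore attained at some $\lambda$ with $|\lambda|\le2d+2$.

Take $v\in\partial\phi^\sharp(c)$. Moving $c$ and $\lambda$ by the same small vector shows that $v\in\partial\phi(\lambda)$. Moving only $c$, in the directions $\pm\nu$, shows that $\nu^T(v-v_0)=0$. Not all subgradients of $\phi$ satisfy this equation, since
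$$\mathbb E\big[\nu^T(\nabla\phi(\xi)-v_0)\,\nu^T\xi\big]=\kappa>0.$$

Thus the subgradients of $\phi^\sharp$ are among those of $\phi$, and their affine hull is a point or has smaller dimension. Dilate $\phi^\sharp$ back to $\Omega$, preserving its subgradients, and repeat. After $d$ steps the function is affine. Its slope is the required $\Sigma(\phi)$. □

**Lemma 2.** *There is $L\ge1$, depending only on $d$, such that for all $\sigma,r>0$ there is a map $R$ on the $(\sigma,r)$-admissible pairs $(f,p)$, $p=(\lambda,v)$, with the following properties.*

(i) *$R(f,p)\in\partial f(\mu)$ for some $\mu$ with $|\mu-\lambda|\le5\sigma$.*

(ii) *$|R(f,p)-v|\le8r$, and $R(f,p)=v$ if $p\in G(f)$.*

(iii) $\sigma|R(f,p)-R(\tilde f,\tilde p)|\le L\big(\|f-\tilde f\|+N_{\sigma,r}(p-\tilde p)\big)$.

**Proof.** Rescale to $\sigma=r=1$ and put
$$\phi_{f,p}(c)=\min\big\{f(\mu)-v^T(\mu-\lambda):|\mu-\lambda-c|\le4\big\}.$$
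Let $(\lambda_*,v_*)$ be as in Definition 1 and let $m=f(\lambda_*)-v^T(\lambda_*-\lambda)$. For $|c|\le3$ the point $\lambda_*$ is feasible, and every feasible $\mu$ satisfies $|\mu-\lambda_*|\le8$. The subgradient inequality at $\lambda_*$ then gives $m-8\le\phi_{f,p}(c)\le m$. Hence the convex function $\phi_{f,p}$ is $8$-Lipschitz on $2B$. Define
$$R(f,p)=v+\Sigma(\phi_{f,p}).$$

If $\Sigma(\phi_{f,p})\in\partial\phi_{f,p}(c)$, move $c$ and a corresponding minimizer $\mu$ by the same vector. This gives (i). The Lipschitz bound gives the first part of (ii). If $p\in G(f)$, then $\phi_{f,p}$ is constant on $B$, which gives the second part.

When $N_{1,1}(p-\tilde p)>1$, (iii) follows from (ii). Otherwise we have on $B$
$$|\phi_{\tilde f,\tilde p}-\phi_{f,(\tilde\lambda,v)}|\le\|f-\tilde f\|+5|v-\tilde v|.$$
Up to an additive constant, $\phi_{f,(\tilde\lambda,v)}$ equals $\phi_{f,p}(\cdot+\tilde\lambda-\lambda)$, which is within $8|\lambda-\tilde\lambda|$ of $\phi_{f,p}$ on $B$. Lemma 1 now yields (iii). □

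Iterating Lemma 2 alone would multiply the errors by a constant at every step. We prevent this by first contracting them with an averaged proximal step.

**Lemma 3.** *There are $q\ge40$ and $M_0$, depending only on $d$, with the following property. Let $\sigma,r,\sigma',r'>0$ satisfy $\max\{\sigma'/\sigma,r'/r\}=1/q$, and fix $\bar f\in\Gamma$ and $\bar p\in G(\bar f)$. Then there is a map $T$ on the $(\sigma,r)$-admissible pairs such that*

(i) *$(f,T(f,p))$ is $(\sigma',r')$-admissible and $T(\bar f,\bar p)=\bar p$,*

(ii) $N_{\sigma,r}(T(f,p)-p)\le5\sigma r$,

(iii) $N_{\sigma',r'}\big(T(f,p)-T(\tilde f,\tilde p)\big)\le\frac12N_{\sigma,r}(p-\tilde p)+M_0\|f-\tilde f\|$.

**Proof.** Take $q=120L^2$. By rescaling and, if necessary, conjugation, assume that $\sigma=r=1$, $\sigma'=1/q$ and $r'\le1/q$. Write $\eta=\|f-\tilde f\|$ and $p=(\lambda,v)$. A tilde marks the objects constructed from $(\tilde f,\tilde p)$.

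First let
$$p^1=(\lambda^1,v^1)=\mathbb E\,J_{f,1}\big(\lambda+v+\xi/(2q)\big)+b,$$
where the constant $b$ is chosen so that $p^1=\bar p$ for the input $(\bar f,\bar p)$. Both components of $b$ have norm at most $1/(2q)$. Comparison with $J_{f,1}(\lambda+v)$ shows that $(f,p^1)$ is $(1/q,1/q)$-admissible. Comparison with $(\lambda_*,v_*)=J_{f,1}(\lambda_*+v_*)$ gives $N_{1,1}(p^1-p)\le4$. By nonexpansiveness and (2),
$$N_{1/q,1/q}(p^1-\tilde p^1)\le A:=\frac2qN_{1,1}(p-\tilde p)+2\sqrt d\,\eta.$$

Next apply Lemma 2 to $(f,p^1)$ with the sides $(1/q,1/q)$. It gives a subgradient $v^2$ of $f$ at a point within $5/q$ of $\lambda^1$, with
$$|v^2-v^1|\le8/q,\qquad |v^2-\tilde v^2|/q\le L(\eta+A).$$

Finally apply Lemma 2 to $(f^*,(v^2,\lambda^1))$, which is $(r'/5,5/q)$-admissible. It gives a subgradient $\lambda^2$ of $f^*$ at a point within $r'$ of $v^2$, with
$$|\lambda^2-\lambda^1|\le40/q,\qquad \frac{r'}5|\lambda^2-\tilde\lambda^2|\le L\big(\eta+5L(\eta+A)\big).$$

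Put $T(f,p)=(\lambda^2,v^2)$. Then (i) and (ii) hold. The left-hand side of (iii) is at most $30L^2(\eta+A)$, so (iii) holds with $M_0=30L^2(1+2\sqrt d)$. □

**Theorem 1.** (selection) *Let $\omega$ be a modulus with $\eta/\omega(\eta)\to0$ as $\eta\downarrow0$. Fix $\eta_0>0$, $\bar f\in\Gamma$ and $\bar p=(\bar\lambda,\bar v)\in G(\bar f)$. Put $r_0=\omega(\eta_0)$ and $\sigma_0=\eta_0/r_0$.*

*To every $f$ for which $(f,\bar p)$ is $(\sigma_0,r_0)$-admissible one can assign $(\lambda(f),v(f))\in G(f)$ with $|\lambda(f)-\bar\lambda|\le10\sigma_0$. The assignment sends $\bar f$ to $\bar p$ and is unaffected by adding constants to $f$. For $0<\eta\le\eta_0$ and $\|f-\tilde f\|\le\eta$ it satisfies*
$$|v(f)-v(\tilde f)|\le M\omega(\eta),\qquad|\lambda(f)-\lambda(\tilde f)|\le M\frac{\eta}{\omega(\eta)},$$
*where $M$ depends only on $d$.*

**Proof.** Both $\omega(\eta)$ and $\eta/\omega(\eta)$ are continuous and nondecreasing, and both tend to $0$. We discretize them as is done in interpolation theory (cf. [6]). Choose $\eta_j\downarrow0$ so that $r_j=\omega(\eta_j)$ and $\sigma_j=\eta_j/r_j$ satisfy
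$$\max\{\sigma_{j+1}/\sigma_j,\ r_{j+1}/r_j\}=1/q.$$
Let $T_j$ be the corresponding maps from Lemma 3. Put $p_0=\bar p$ and $p_{j+1}=T_j(f,p_j)$.

By parts (i) and (ii) of that lemma, $p_j$ converges to a point $(\lambda,v)$ of the closed set $G(f)$. Its components are within $10\sigma_j$ and $10r_j$ of those of $p_j$. For $\bar f$ the sequence is constant, and no step depends on additive constants in $f$.

Part (iii) gives $N_{\sigma_j,r_j}(p_j-\tilde p_j)\le2M_0\eta$ by induction. Thus, for every $j$,
$$|v-\tilde v|\le20r_j+2M_0\eta/\sigma_j,\qquad|\lambda-\tilde\lambda|\le20\sigma_j+2M_0\eta/r_j.$$
Take $j$ with $\eta_{j+1}\le\eta\le\eta_j$ and use these bounds for both $j$ and $j+1$. With $M_1=20+2M_0$ we get
$$|v-\tilde v|\le M_1\min\{r_j,\eta/\sigma_{j+1}\},\qquad|\lambda-\tilde\lambda|\le M_1\min\{\sigma_j,\eta/r_{j+1}\}.$$
If $r_{j+1}=r_j/q$, then $r_j\le q\omega(\eta)$ and $\eta/r_{j+1}\le q\eta/\omega(\eta)$. If $\sigma_{j+1}=\sigma_j/q$, then $\eta/\sigma_{j+1}\le q\omega(\eta)$ and $\sigma_j\le q\eta/\omega(\eta)$. Hence $M=qM_1$ suffices. □

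## 3 Stability of duality for the multiobjective problem

Let $k\ge2$, and let $K\subseteq\mathbb R^k$ be a closed convex pointed cone with non-empty interior. Its dual cone is $K^*$, and $\operatorname{int}(K^*)$ consists of the vectors that are strictly positive on $K\setminus\{0\}$. Consider
$$(P_v)\qquad\operatorname*{v-min}_{x\in\mathcal A}F(x),\qquad\mathcal A=\{x\in X:g(x)\in-C\},$$
where $X$ is convex, $C$ is a convex cone, $F$ is $K$-convex and $g$ is $C$-convex. The dual $(D_v)$ of [4] maximizes $z$ over the tuples $(z,s,\alpha,\beta,u)$ with $\alpha\in C^*$, $\beta\in K^*$ and
$$s(z)\le-s_D^*(\beta)-(\beta^TF)_X^*(u)-(\alpha^Tg)_X^*(-u).$$
Here the conjugates are taken relative to the indicated sets. The function $s$ belongs to a class of convex functions on $D\supseteq F(X)$ that are *$K$-strongly increasing*, meaning that $s(y)>s(y')$ whenever $y-y'\in K\setminus\{0\}$.

Fix a unit vector $e\in\operatorname{int}(K)$. Identify $e^\perp$ with $\mathbb R^d$, where $d=k-1$, and let $\pi$ be the orthogonal projection onto it. We represent a problem by its *upper image* $F(\mathcal A)+K$ and work with the class
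$$\mathcal U=\{Q+K:Q\text{ non-empty, compact and convex},\ \pi Q\subseteq B\}.$$
If $\mathcal A$ is non-empty and compact and $F$ is continuous on it with $|F|\le1$, then the upper image belongs to $\mathcal U$. Every member of $\mathcal U$ is an upper image, as one sees by taking the identity on $Q$. We use the distance
$$\rho(U,U')=\min\{\eta\ge0:U+\eta e\subseteq U',\ U'+\eta e\subseteq U\},$$
which is equivalent to the Hausdorff distance.

**Definition 2.** An *optimal pair* of $U\in\mathcal U$ is a pair $(z,\beta)\in U\times\operatorname{int}(K^*)$ with $\beta^Te=1$ and $\beta^Tz=\min_{y\in U}\beta^Ty$.

**Remark 1.** These are the pairs delivered by strong duality. Suppose that $D$ is open and that the optimality conditions of [4, Theorem 5] hold. Condition (ii) there says that $\beta\in\partial s(z)$, so $\beta\in\operatorname{int}(K^*)$ because $s$ is strongly increasing. The other conditions imply that $z$ minimizes $\beta^Ty$ over $F(\mathcal A)$. Conversely, the first component of an optimal pair lies in $F(\mathcal A)$. Under the constraint qualification of [4], the same theorem with $s(y)=\beta^Ty$ and $D=\mathbb R^k$ completes the pair to an efficient solution of $(D_v)$.

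**Definition 3.** A *rule* assigns an optimal pair $(z(U),\beta(U))$ to every $U\in\mathcal U$. It is *continuous* if both components are continuous with respect to $\rho$. It is *invariant* if $z(U+te)=z(U)+te$ and $\beta(U+te)=\beta(U)$ for all $t\in\mathbb R$. We put
$$\omega_z(\eta)=\sup_{\rho(U,U')\le\eta}|\pi z(U)-\pi z(U')|,\qquad\omega_\beta(\eta)=\sup_{\rho(U,U')\le\eta}|\beta(U)-\beta(U')|.$$

We pass to scalar functions as in geometric duality (cf. [9]). The set $\Lambda=\{\lambda\in e^\perp:e-\lambda\in K^*\}$ is compact and convex, with non-empty interior in $e^\perp$. Let $\mathcal C$ be the set of $1$-Lipschitz convex functions on $\mathbb R^d$, and define
$$\psi_U(\lambda)=-\min_{y\in U}(e-\lambda)^Ty\qquad(\lambda\in\Lambda).$$
Let $f_U\in\Gamma$ be the extension of $\psi_U$ by $+\infty$.

**Proposition 1.** *The map $U\mapsto\psi_U$ is a bijection from $\mathcal U$ onto the restrictions to $\Lambda$ of the functions in $\mathcal C$, and $\rho(U,U')=\|f_U-f_{U'}\|$. The optimal pairs of $U$ are the pairs*
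$$\big(v+f_U^*(v)e,\ e-\lambda\big)\qquad\text{with }\lambda\in\operatorname{int}(\Lambda),\ v\in\partial\psi_U(\lambda).$$

**Proof.** For $U=Q+K$ one has $\psi_U(\lambda)=\max\{\lambda^Tv-t:v+te\in Q\}$, which extends to a member of $\mathcal C$. By separation, $U=\{v+te:t\ge f_U^*(v)\}$. This gives injectivity and the distance formula. The equality case of the Fenchel-Young inequality gives the optimal pairs. Finally, $\psi\in\mathcal C$ is obtained by taking for $Q$ the convex hull of the compact set
$$\{v+(\lambda^Tv-\psi(\lambda))e:\lambda\in\Lambda,\ v\in\partial\psi(\lambda)\}.\qquad\square$$

**Remark 2.** The functions $f_U^*$ have the common Lipschitz constant $\max_{\Lambda}|\lambda|$. Hence the full displacement of $z$ is at most $(1+\max_\Lambda|\lambda|)\,\omega_z(\eta)+\eta$. The projection in Definition 3 is needed only to obtain exact constants.

From now on we view a rule as a map $S$ on $\mathcal C$, with $S(\psi)=(\lambda,v)\in G(\psi)$ and $\lambda\in\operatorname{int}(\Lambda)$, that depends only on $\psi|_\Lambda$. Continuity refers to uniform convergence on $\Lambda$. Invariance means that additive constants do not matter.

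The lower bounds rest on the fact that a continuous rule cannot avoid any local configuration.

**Lemma 4.** *Let $S$ be continuous, $\phi\in\mathcal C$ and $v_0\in\partial\phi(0)$. Then $S(\phi(\cdot-c))=(c,v_0)$ for some $c$.*

**Proof.** Write $S(\phi(\cdot-c))=(\lambda(c),v(c))$. The map $c\mapsto\lambda(c)+v(c)-v_0$ is continuous and bounded on $\mathbb R^d$. By Brouwer's theorem it has a fixed point, and there $\lambda(c)-c=-(v(c)-v_0)$. Monotonicity of $\partial\phi$ gives $(\lambda(c)-c)^T(v(c)-v_0)\ge0$, so both differences vanish. □

For $\ell,\theta>0$, a point $p=(c,v_0)$ and a unit vector $\nu$ we use the hinge functions
$$h_{p,\nu}(\lambda)=v_0^T(\lambda-c)+\ell\big(\nu^T(\lambda-c)\big)_+,$$
$$h^+_{p,\nu}(\lambda)=v_0^T(\lambda-c)+\ell\big(\nu^T(\lambda-c)+\theta\big)_+.$$
They satisfy $0\le h^+_{p,\nu}-h_{p,\nu}\le\ell\theta$.

**Theorem 2.** (uncertainty principle) *For every continuous rule and every $\eta>0$ with $\omega_z(\eta)<1$,*
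$$\omega_z(\eta)\,\omega_\beta(\eta)\ge2\eta.$$

**Proof.** Take $\ell\in(\omega_z(\eta),1]$, $\theta=2\eta/\ell$ and a unit vector $\nu$. Lemma 4 gives $p=(c,0)$ with $S(h_{p,\nu})=p$. Let $(\lambda,v)=S(h^+_{p,\nu}-\eta)$. The two functions are at distance at most $\eta$, so $|v|<\ell$. This forces $\nu^T(\lambda-c)\le-\theta$, since elsewhere the gradient is $\ell\nu$. Thus $\ell\,\omega_\beta(\eta)\ge2\eta$. Let $\ell\downarrow\omega_z(\eta)$. □

**Remark 3.** This proof uses only problems with an affine objective function on an interval. The perturbation moves the two end values by $\eta e$ and $-\eta e$.

To see that the constant is exact, take $\tau>0$ and $w$ with $w+\tau B\subseteq\operatorname{int}(\Lambda)$, and put
$$s_{w,\tau}(y)=(e-w)^Ty+\frac\tau2|\pi y|^2.$$
On an open cylinder containing $\{y:|\pi y|\le1\}$ its gradient lies in $\operatorname{int}(K^*)$, so it is $K$-strongly increasing there. Minimize it over $Q$ and let $\beta$ be its gradient at the minimizer. This selects the unique optimal pair with $\lambda+\tau v=w$. We call the resulting invariant rule a *quadratic rule*. By (1),
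$$\omega_z(\eta)\le\sqrt{2\eta/\tau},\qquad\omega_\beta(\eta)\le\sqrt{2\eta\tau}.\tag{4}$$

**Theorem 3.** (the case of equality) *For a continuous invariant rule the following statements are equivalent.*

(i) *$\omega_z(\eta_n)\omega_\beta(\eta_n)=2\eta_n$ along some sequence of positive numbers $\eta_n\to0$.*

(ii) *$\omega_z(\eta)\omega_\beta(\eta)=2\eta$ for all sufficiently small $\eta>0$.*

(iii) *The rule is a quadratic rule.*

**Proof.** Theorem 2 and (4) show that (iii) implies (ii), and (ii) implies (i). Assume (i).

The restrictions of the functions in $\mathcal C$ to $\Lambda$ form a compact set modulo constants, so $S$ is uniformly continuous. Hence the positive numbers $\ell_n=\omega_z(\eta_n)$ and $\theta_n=\omega_\beta(\eta_n)$ tend to $0$. Let $\mathcal C_0$ consist of the functions in $\mathcal C$ with Lipschitz constant less than $1$.

In Steps 1 and 2 we fix $n$ and omit it from the notation. Invariance and $\ell\theta=2\eta$ give the following property.

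(∗) If $\psi'-\psi$ has oscillation at most $\ell\theta$ on $\Lambda$, then $S(\psi)$ and $S(\psi')$ differ by at most $\theta$ in the first component and by at most $\ell$ in the second.

For $p=(c,v_0)$ put $p^\nu=(c-\theta\nu,\,v_0+\ell\nu)$. Then $(p^\nu)^{-\nu}=p$. Up to additive constants, $h_{p^\nu,-\nu}=h^+_{p,\nu}$ and $h^+_{p^\nu,-\nu}=h_{p,\nu}$.

*Step 1. Let $\psi,\psi'\in\mathcal C_0$ agree on $c+2\theta B$, up to constants, with $h_{p,\nu}$ and $h^+_{p,\nu}$ respectively. Suppose that $\psi'-\psi$ has oscillation at most $\ell\theta$ on $\mathbb R^d$. If $S(\psi)=p$, then $S(\psi')=p^\nu$.*

We may take both constants to be zero. Then $\psi'-\psi$ takes the values $0$ and $\ell\theta$ on the ball, so $0\le\psi'-\psi\le\ell\theta$ everywhere. We approximate $\psi'$ in two ways, each of which determines one component of $S(\psi')$.

For small $\varepsilon>0$ put $\varepsilon'=\ell\varepsilon/\operatorname{diam}\Lambda$ and
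$$\psi_1(\lambda)=\max\{\psi(\lambda),\psi'(\lambda)-\ell\varepsilon\}+\varepsilon'\nu^T\lambda.$$
This function belongs to $\mathcal C$, and (∗) applies to $\psi$ and $\psi_1$. Hence $S(\psi_1)=(\lambda,v)$ satisfies $|\lambda-c|\le\theta$ and $|v-v_0|\le\ell$. At the points of $c+\theta B$ with $\nu^T(\lambda-c)>-\theta+\varepsilon$, the gradient of $\psi_1$ is $v_0+(\ell+\varepsilon')\nu$. These points are therefore excluded. Letting $\varepsilon\downarrow0$, we find that the first component of $S(\psi')$ is $c-\theta\nu$.

Now put $\varepsilon''=\varepsilon\ell\theta/2$ and
$$\psi_2(\lambda)=\big((1-\varepsilon)\psi'+\varepsilon\psi\big)(\lambda+\varepsilon''\nu).$$
The oscillation of $\psi_2-\psi$ is at most $(1-\varepsilon)\ell\theta+2\varepsilon''=\ell\theta$. By (∗), the first component of $S(\psi_2)$ lies in $c+\theta B$. All subgradients of $\psi_2$ on this ball have the form $v_0+t\nu$ with $(1-\varepsilon)\ell\le t\le\ell$. Letting $\varepsilon\downarrow0$, we find that the second component of $S(\psi')$ is $v_0+\ell\nu$.

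*Step 2. Suppose that $|v_0|+\ell<1$ and $S(h_{p,\nu})=p$. If $\phi\in\mathcal C_0$ and $\phi\le h_{p,\nu}$ on $c+3\theta B$, then $S(\max\{h_{p,\nu},\phi\})=p$.*

For integers $j\ge0$ let
$$\phi_j=\max\{h_{p,\nu},\phi-j\ell\theta\},\qquad\phi_j^+=\max\{h^+_{p,\nu},\phi-j\ell\theta\}.$$
On $c+3\theta B$ these functions equal $h_{p,\nu}$ and $h^+_{p,\nu}$. Both $\phi_j^+-\phi_j$ and $\phi_j^+-\phi_{j+1}$ take values in $[0,\ell\theta]$.

If $S(\phi_{j+1})=p$, then Step 1 gives $S(\phi_j^+)=p^\nu$. Step 1 applied at $(p^\nu,-\nu)$ then gives $S(\phi_j)=p$. For large $j$ we have $\phi_j=h_{p,\nu}$ on $\Lambda$, so $S(\phi_j)=p$. Downward induction yields $S(\phi_0)=p$.

*Step 3. For $v\in B$ let $c(v)$ be the first component of $S$ at the linear function $\lambda\mapsto v^T\lambda$. If $\psi\in\mathcal C_0$ and $v\in\partial\psi(c(v))$, then $S(\psi)=(c(v),v)$.*

Here $|v|<1$. Fix $\nu$. For large $n$, Lemma 4 gives $c_n\in\Lambda$ such that the hinge $h_n=h_{(c_n,v),\nu}$, formed with $\ell_n$, satisfies $S(h_n)=(c_n,v)$. Since $\ell_n\to0$, continuity and invariance give $c_n\to c(v)$.

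Normalize $\psi(c(v))=0$. The maximum $\varepsilon_n$ of $|\psi-h_n|$ on $c_n+3\theta_nB$ then tends to $0$. By Step 2,
$$S(\max\{h_n,\psi-\varepsilon_n\})=(c_n,v).$$
The functions $h_n$ converge to the affine minorant $v^T(\cdot-c(v))$ of $\psi$. So the maxima converge to $\psi$ uniformly on $\Lambda$, and the assertion follows.

*Step 4. The rule is quadratic.*

The map $c(\cdot)$ is continuous. For $\psi\in\mathcal C_0$, Kakutani's theorem gives a fixed point of $v\mapsto\partial\psi(c(v))$ on $B$. By Step 3, $S(\psi)$ has the form $(c(v),v)$. By approximation this holds for all $\psi\in\mathcal C$.

Let $|v|+\ell_n<1$ and $p=(c(v),v)$, and form the hinges with $\ell_n$ and $\theta_n$. Step 3 gives $S(h_{p,\nu})=p$ for every unit vector $\nu$. Step 1 gives $S(h^+_{p,\nu})=p^\nu$. Consequently
$$c(v+\ell_n\nu)=c(v)-\theta_n\nu.\tag{5}$$
Iterating (5) from the origin, we get $c(v)=c(0)-(\theta_n/\ell_n)v$ whenever $|v|<1$ is an integer multiple of $\ell_n$. Every point of $\operatorname{int}(B)$ is a limit of such points as $n\to\infty$. Hence $\theta_n/\ell_n$ converges to some $\tau$, and $c(v)=c(0)-\tau v$ on $B$. By (5), $\tau>0$.

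With $w=c(0)$ we have $w+\tau B=c(B)\subseteq\operatorname{int}(\Lambda)$, and every selected pair satisfies $\lambda+\tau v=w$. □

Exact equality thus forces both moduli to be multiples of $\sqrt\eta$. Once a constant factor is allowed, every division of the sensitivity becomes possible.

**Theorem 4.** (achievable moduli) *For two moduli $\omega_1,\omega_2$ the following statements are equivalent.*

(i) *Some rule satisfies $\omega_z=O(\omega_1)$ and $\omega_\beta=O(\omega_2)$ as $\eta\downarrow0$.*

(ii) $\displaystyle\liminf_{\eta\downarrow0}\frac{\omega_1(\eta)\omega_2(\eta)}{\eta}>0$.

(iii) *For every $\bar U\in\mathcal U$ and every optimal pair of $\bar U$ there is an invariant rule as in* (i) *that selects this pair at $\bar U$.*

**Proof.** A rule as in (i) is continuous, so (ii) follows from Theorem 2. Clearly (iii) implies (i).

Assume (ii), and let $\bar p=(\bar\lambda,\bar v)$ represent the prescribed pair. Choose $\sigma_0>0$ with $\bar\lambda+10\sigma_0B\subseteq\operatorname{int}(\Lambda)$. Put $\eta_0=2\sigma_0$ and $\omega=2\omega_1/\omega_1(\eta_0)$, so that $\omega(\eta_0)=2$. By (ii), $\eta/\omega(\eta)=O(\omega_2(\eta))$, and in particular this ratio tends to $0$.

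Since $\partial\psi_U(\bar\lambda)\subseteq B$ and $\bar v\in B$, the pair $(f_U,\bar p)$ is $(\sigma_0,2)$-admissible for every $U\in\mathcal U$. Apply Theorem 1 with $\bar f=f_{\bar U}$. The selected $\lambda$ lies in $\operatorname{int}(\Lambda)$, so Proposition 1 turns the selection into the required rule. □

**Corollary 1.** *For $a,b\in(0,1]$, a rule with $\omega_z=O(\eta^a)$ and $\omega_\beta=O(\eta^b)$ exists if and only if $a+b\le1$.*

Theorem 4 also covers moduli that are far from powers. For instance, one rule has $\omega_z=O(\eta\log\log(1/\eta))$ and $\omega_\beta=O(1/\log\log(1/\eta))$.

## 4 Special cases: fixed scalarizations and Hölder rules

### 4.1 Rules induced by one scalarization function

Let $s$ be convex and $K$-strongly increasing on an open convex set $D$ that contains a point $y_0$ with $|\pi y_0|<1$. A rule is *induced by $s$* if, for every $U=Q+K\in\mathcal U$ with $Q\subseteq D$, the vector $\beta(U)$ is a positive multiple of a subgradient of $s$ at $z(U)$. Then $z(U)$ minimizes $s$ over $Q$. This is the situation of Remark 1 with a single scalarization function.

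**Theorem 5.** *If a continuous rule is induced by such a function $s$, then there is $\kappa>0$ such that $\omega_z(\eta)\ge\kappa\sqrt\eta$ and $\omega_\beta(\eta)\ge\kappa\sqrt\eta$ for all sufficiently small $\eta$.*

**Proof.** The function $s$ is continuous and strictly increasing along $e$. For $v$ near $v_0=\pi y_0$ there is therefore a unique point $y(v)=v+\chi(v)e\in D$ with $s(y(v))=s(y_0)$. The function $\chi$ is concave.

If $e-\lambda$ is a positive multiple of a subgradient of $s$ at $y(v)$, then $\lambda$ is a supergradient of $\chi$ at $v$. Applying the rule to $y(v)+K$ gives a continuous selection of supergradients. Hence $\chi$ is continuously differentiable.

Fix a unit vector $\nu$ and put $\gamma(t)=\chi(v_0+t\nu)$ on a short interval $[0,t_0]$. For $t_1<t_2$ in this interval let $y_i=y(v_0+t_i\nu)$, and let
$$\eta>(t_2-t_1)\big(\gamma'(t_1)-\gamma'(t_2)\big)$$
be small. The sets
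$$U_1=[y_1,\,y_2+\eta e]+K,\qquad U_2=[y_1+\eta e,\,y_2]+K$$
are at distance at most $\eta$. By concavity of $\gamma$,
$$\big(e-\nabla\chi(v_0+t_1\nu)\big)^T(y_2+\eta e-y_1)>0.$$
So $y_1$ is the only minimizer of $s$ on the first segment. Likewise $y_2$ is the only one on the second. Thus $z(U_i)=y_i$ and $\beta(U_i)=e-\nabla\chi(v_0+t_i\nu)$, which gives
$$\omega_z(\eta)\ge t_2-t_1,\qquad\omega_\beta(\eta)\ge\gamma'(t_1)-\gamma'(t_2).\tag{6}$$

Put $V=\gamma'(0)-\gamma'(t_0)$. If $V=0$, we could let $\eta\downarrow0$ with $t_1=0$ and $t_2=t_0$. Then $U_1$ and $U_2$ would have the same limit, contradicting continuity. Hence $V>0$.

Divide $[0,t_0]$ into $n$ intervals of equal length. On one of them $\gamma'$ decreases by at most $V/n$. Alternatively, divide it into $n$ intervals on each of which $\gamma'$ decreases by exactly $V/n$. One of these has length at most $t_0/n$. By (6), for small $\eta>t_0V/n^2$,
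$$\omega_z(\eta)\ge t_0/n,\qquad\omega_\beta(\eta)\ge V/n.$$
Given $\eta$, take the least such $n$. □

**Remark 4.** For a piecewise linear $s$, the differentiable function $\chi$ would be affine, so $V=0$. Hence no fixed linear, maximum-linear or block norm scalarization that is strongly increasing induces a continuous rule. Moreover, the rules of Corollary 1 with $a>1/2$ or $b>1/2$ cannot be induced by any fixed $s$. They use the freedom, built into $(D_v)$, to change the scalarization function with the problem.

### 4.2 Hölder rules and the number of objectives

For $0<a<1$ let $\Pi(a)$ be the infimum of $L_1L_2$ over all rules and constants with $\omega_z(\eta)\le L_1\eta^a$ and $\omega_\beta(\eta)\le L_2\eta^{1-a}$ for all $\eta>0$. Theorem 2 and (4) give $\Pi(1/2)=2$ in every dimension. For the other exponents, the uncertainty principle links different scales. The proof compares edges and diagonals of a discrete cube, an idea due to Enflo [7].

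**Proposition 2.** *Consider a continuous rule, an integer $1\le m\le d$ and $\eta>0$ with $4\sqrt m\,\omega_z(m\eta)\le1$. Then*
$$\min\big\{\omega_z(\eta)\omega_\beta(m\eta),\ \omega_z(m\eta)\omega_\beta(\eta)\big\}\ge\frac{\sqrt m}{8}\,\eta.$$

**Proof.** Let $0<\ell\le m^{-1/2}$ and $\theta=\eta/(2\ell)$. By Lemma 4 there is $c$ such that $\psi_0(\lambda)=\ell\sum_{i\le m}|\lambda_i-c_i|$ satisfies $S(\psi_0)=(c,0)$. For $\epsilon\in\{-1,1\}^m$ put
$$\psi_\epsilon(\lambda)=\ell\sum_{i\le m}|\lambda_i-c_i+\epsilon_i\theta|,\qquad S(\psi_\epsilon)=(c+\mu^\epsilon,v^\epsilon).$$
Each $\psi_\epsilon$ is within $m\eta$ of $\psi_0$. Changing one sign changes $\psi_\epsilon$ by at most $\eta$.

We always have $|v_i^\epsilon|\le\ell$, and $|\mu_i^\epsilon|<\theta$ forces $v_i^\epsilon=\epsilon_i\ell$. Therefore
$$\epsilon_iv_i^\epsilon/\ell+2|\mu_i^\epsilon|/\theta\ge1.$$
Average over $i$ and $\epsilon$. Pairing the sign vectors that differ only in position $i$ bounds the average of $\epsilon_iv_i^\epsilon$ by $\omega_z(\eta)/2$. Together with the Cauchy-Schwarz inequality this gives
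$$\frac{\omega_z(\eta)}{2\ell}+\frac{2\omega_\beta(m\eta)}{\sqrt m\,\theta}\ge1.$$
The choice $\ell=\omega_z(\eta)$, which is positive by Theorem 2, proves the first bound.

Next, $|v_i^\epsilon|<\ell$ forces $\mu_i^\epsilon=-\epsilon_i\theta$. If $t_i^\epsilon$ is the projection of $\mu_i^\epsilon$ onto $[-\theta,\theta]$, then
$$-\epsilon_it_i^\epsilon/\theta+2|v_i^\epsilon|/\ell\ge1.$$
The same averaging gives
$$\frac{\omega_\beta(\eta)}{2\theta}+\frac{2\omega_z(m\eta)}{\sqrt m\,\ell}\ge1.$$
The choice $\ell=4\omega_z(m\eta)/\sqrt m$ proves the second bound. □

**Theorem 6.** *Let $0<a<1$ and $\bar a=\max\{a,1-a\}$. There is $M_a$, depending only on $a$, such that*
$$\tfrac18\,(k-1)^{\bar a-1/2}\le\Pi(a)\le M_a\,(k-1)^{1-1/(2\bar a)}.$$

**Proof.** The lower bound follows from Proposition 2 with $m=d$ and small $\eta$. The upper bound for $a=1/2$ follows from (4).

For the remaining cases, translate so that $0\in\operatorname{int}(\Lambda)$. Every $(f_U,0)$ is $(\sigma,1)$-admissible for every $\sigma>0$. Rescaling does not change $L_1L_2$, and conjugation exchanges the exponents. It is therefore enough to treat $a>1/2$, $b=1-a$, and the functions $f$ for which $(f,0)$ is $(1,1)$-admissible. We shall select $(\lambda,v)\in G(f)$ so that
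$$|\lambda|+|v|=O(1),\qquad|\lambda-\tilde\lambda|=O(\bar\eta^{\,a}),\qquad|v-\tilde v|=O(\bar\eta^{\,b}),\tag{7}$$
where $\eta=\|f-\tilde f\|$ and $\bar\eta=d^{1-1/(2a)}\eta$. All implied constants depend only on $a$. For small $\sigma$, the first bound keeps the selected weights in $\operatorname{int}(\Lambda)$.

Put $t_j=2^{-j}$, $\tau_j=t_j^{a-b}$ and $w_0=0$, and define
$$w_{j+1}=w_j-(\tau_j-\tau_{j+1})\,\mathbb E\nabla f_{\tau_j}(w_j+t_j^a\xi),\qquad(\lambda_j,v_j)=J_{f,\tau_j}(w_j).$$
Since $\nabla f_{\tau_j}$ is $1/\tau_j$-Lipschitz, $w_{j+1}$ is within $t_j^a$ of $\lambda_j+\tau_{j+1}v_j$. Hence
$$|\lambda_{j+1}-\lambda_j|\le t_j^a,\qquad|v_{j+1}-v_j|\le2t_j^b.$$
Admissibility gives $|\lambda_0|,|v_0|\le3$. So the sequence converges to a point $(\lambda,v)\in G(f)$ that satisfies the first bound in (7). Moreover $|v-v_j|=O(t_j^b)$, and $w_j\to\lambda$ because $\tau_j\to0$.

For fixed $f$, the map $w_j\mapsto w_{j+1}$ is nonexpansive. Indeed, it is an average of the identity and of translates of the nonexpansive map $w\mapsto w-\tau_j\nabla f_{\tau_j}(w)$. Replacing $f$ by $\tilde f$ changes the averaged gradient by at most $\sqrt d\,\eta\,t_j^{-a}$, by (2). It also changes it by at most $\sqrt{2\eta/\tau_j}$, by (1). Thus, for every $j$,
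$$|w_j-\tilde w_j|\le\sum_{i\ge0}\min\big\{\sqrt d\,\eta\,t_i^{-b},\ \sqrt{2\eta}\,t_i^{a-1/2}\big\}=O(d^{a-1/2}\eta^a)=O(\bar\eta^{\,a}),$$
where the sum is split at $t_i=d\eta$. This gives the second bound in (7).

If $\bar\eta>1$, the third bound follows from the first. If $0<\bar\eta\le1$, choose $j$ with $\bar\eta\le t_j\le2\bar\eta$. Then
$$|v-\tilde v|\le\frac{|w_j-\tilde w_j|}{\tau_j}+\sqrt{\frac{2\eta}{\tau_j}}+O(t_j^b)=O(\bar\eta^{\,b}).\qquad\square$$

## 5 Conclusions

For the bounded convex problems considered here, one inequality governs the joint stability of a properly efficient value and its dual weight vector. Up to constant factors, every pair of concave moduli that it permits is achieved, through every optimal pair. Among continuous invariant rules, equality along a null sequence singles out the quadratic rules.

A continuous rule can improve on the square root for either variable only by adapting the scalarization function to the problem. For complementary Hölder exponents this also costs a power of the number of objectives. The two powers in Theorem 6 coincide at $a=1/2$ and have the same limit as $a$ tends to $0$ or $1$. We have not determined the exact power for the other values of $a$.
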